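# The Exact Power Envelope for Break-Point Detection in Dependent Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best asymptotic local power of tests for a common change in the means of $N$ panels of length $T$ is determined, with no restriction on the relative growth of $N$ and $T$. The errors are independent across panels and stationary, with summable cumulants up to order eight and unknown panel-specific dynamics. If their average autocovariance is only known to obey a bound of order $h^{-1-\beta}$, the power envelope equals that for Gaussian white noise if and only if $N=o(T^{2\beta})$. The envelope is found throughout the transition. When $N/T^{2\beta}\to\infty$, or no decay rate is known, the efficiency is an explicit function of the break date, equal to $\frac{76}{27}-\frac{32}{9}\log2\approx0.35$ at mid-sample. For independent panels, a bandwidth-free regression test attains it. A bounded number of common factors of arbitrary unknown strengths leaves the envelope unchanged, provided that the factors are independent of the errors and satisfy a functional central limit theorem, and the change is asymptotically orthogonal to the loadings. The results rest on a limit experiment that also covers an unknown break date.

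## 1 Introduction

Consider $N$ panels observed at $T$ time points,
$$
Y_{i,t}=\mu_i+\delta_i\,\mathbb I(t>t_0)+\lambda_i^\top f_t+e_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}
$$
Here the $\mu_i$ are fixed effects, $f_t\in\mathbb R^p$ holds unobserved common factors, and the errors $e_{i,t}$ are serially dependent. Writing $\delta=(\delta_1,\dots,\delta_N)^\top$, we ask how powerful a test of
$$
H_0:\delta=0\qquad\text{versus}\qquad H_A:\delta\ne0
$$
can be when neither the factors nor the error dynamics are known.

Let $Z_{i,T}(s)=T^{-1/2}\sum_{t\le Ts}(Y_{i,t}-\bar Y_i)$ and $m(s)=s(1-s)$. Pretorius and Roodt (2025) work with
$$
V_{N,T}(s)=\frac1{\sqrt N}\sum_{i=1}^N\Big(Z_{i,T}^2(s)-\hat\sigma^2\,m(\lfloor Ts\rfloor/T)\Big),
$$
where $\hat\sigma^2$ is a weighted regression slope, so that no bandwidth is needed. Their results raise three questions. First, their limit theory under serial dependence requires $N=o(T^2)$. Is there a real obstacle for larger $N$? Second, power depends heavily on the regression weights. What is the best that can be done? Third, when $\bar\lambda_N=N^{-1/2}\sum_i\|\lambda_i\|^2\to\infty$, the process must be divided by $\bar\lambda_N$, and much of the power disappears in their simulations. Is that loss unavoidable?

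We answer these questions for local alternatives, meaning $T\|\delta\|^2\asymp\sqrt N$ and $t_0/T\to\vartheta\in(0,1)$. The assumptions are (A1)–(A3) below, and the comparison is among all tests.

1. If the average error autocovariance is known to be bounded by a given multiple of $h^{-1-\beta}$, the critical size is $N\asymp T^{2\beta}$. Below it, unknown dependence costs nothing. At and above it, power is lost, and we find exactly how much (Theorem 1 and Corollary 1).
2. Far above the critical size, or with no known decay rate, the efficiency depends only on $\vartheta$. For a mid-sample break, about 65% of the panels are effectively lost, even if the errors happen to be i.i.d. (Theorem 2). Without factors, an optimal test in this regime is again a regression test, applied to all cross-products (Theorem 3).
3. Common factors cost nothing against changes asymptotically orthogonal to the loadings. This holds for factors of any strength and at every ratio of $N$ to $T$ (Theorems 1 and 4).

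Statistics like $V_{N,T}$ go back to Horváth and Hušková (2012), who use kernel variance estimators and assume $N=o(T^2)$. Horváth et al. (2022) avoid kernel estimation, and drop the growth condition for serially uncorrelated errors. Other authors discard products of nearby observations (R. Wang et al., 2022) or subtract estimated autocovariances up to a truncation lag (Li et al., 2019; X. Wang et al., 2026). The last of these papers lets $\log N$ grow like a power of $T$ under exponential-type mixing. It excludes strong factors, as does the multiscale procedure of Li et al. (2026). For the one-sample mean problem, J. Wang et al. (2026) project out estimated factors, assuming serially independent errors, a consistently estimated number of factors and $N=o(T^2)$.

On optimality, Aston and Kirch (2018) compare the detection rates of several tests. Liu et al. (2021) obtain minimax rates for Gaussian data, including some dependent cases, and the sharp constant for dense changes in independent data. We know of no earlier exact power envelope for this problem under unknown serial dependence.

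Several of our tools are borrowed. Random-coefficient envelopes and limit experiments are used for panel unit roots by Moon et al. (2007) and Wichert et al. (2019). Exponential averaging over break dates is due to Andrews and Ploberger (1994). Removing a Toeplitz matrix by subtracting its shift is the displacement idea of Kailath et al. (1979). Predicting a corner of a nearly low-rank matrix from its other blocks appears in Owen and Perry (2009) and Cai et al. (2016).

Section 2 gives the limit experiment and the envelope. Section 3 introduces the regression test, and Section 4 shows how to remove the factors. Proofs are in the Appendix.

## 2 Theoretical results

Fix a level $\alpha\in(0,1)$, an integer $p\ge0$, constants $\beta>0$ and $L\in(0,\infty]$, and any sequence $N=N_T\to\infty$. Tests may depend on these quantities. An *array* specifies the parameters and distributions in (1) for each $T$. Put
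$$
\gamma_i(h)=\operatorname{Cov}(e_{i,0},e_{i,h}),\quad \bar\gamma=\frac1N\sum_i\gamma_i,\quad \sigma_i^2=\sum_h\gamma_i(h),\quad \bar\kappa_N^2=\frac1N\sum_i\sigma_i^4 .
$$
All arrays are required to satisfy the following conditions for large $T$.

**(A1)** The error sequences are mutually independent, strictly stationary and centered, with finite eighth moments. Uniformly in $i$ and $T$, the $\sigma_i^2$ are bounded away from zero, $\sum_{|h|>H}|\gamma_i(h)|\to0$ as $H\to\infty$, and the sums
$$
\sum_{t_2,\dots,t_j}|\operatorname{cum}(e_{i,0},e_{i,t_2},\dots,e_{i,t_j})|,\qquad 2\le j\le8,
$$
are bounded.

**(A2)** $|\bar\gamma(h)|\le L\bar\kappa_Nh^{-1-\beta}$ for $h\ge1$. This is no restriction if $L=\infty$.

**(A3)** The factors are independent of the errors, and $T^{-1/2}\sum_{t\le Ts}f_t$ converges in the Skorokhod space to a Brownian motion with nonsingular covariance matrix.

Nothing is assumed about the loading matrix $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$. It may be rank deficient, so $p$ is only an upper bound on the number of factors. We suppose that
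$$
\ell=\lim_{T\to\infty}L\sqrt{N/2}\;T^{-\beta}\in[0,\infty]
$$
exists, as it always does along subsequences.

Let $\mathsf P_\Lambda$ project onto the column space of $\Lambda$. A *null array* has $\delta=0$. For $\rho>0$ and $\vartheta\in(0,1)$, a *$(\rho,\vartheta)$-alternative* is an array with
$$
\frac{t_0}T\to\vartheta,\qquad \frac{T\|\delta\|^2}{\sqrt{2N}\,\bar\kappa_N}\to\rho,\qquad \|\mathsf P_\Lambda\delta\|=o(\|\delta\|). \tag{2}
$$
A sequence $\phi=(\phi_T)$ of possibly randomized tests is *valid* if $\limsup\mathrm E\phi_T\le\alpha$ along every null array. Its *guaranteed power* $\pi(\phi;\rho,\vartheta)$ is the infimum of $\liminf\mathrm E\phi_T$ over all $(\rho,\vartheta)$-alternatives.

**Remark 1.** The last condition in (2) holds in probability when the $\delta_i$ are a common multiple of centered i.i.d. draws with finite variance, independent of $\Lambda$. For strong factors it is only a normalization. Indeed, suppose that $T\|\delta\|^2=O(\sqrt N)$ and the nonzero singular values of $\Lambda$ are of larger order than $N^{1/4}$. Then $\mathsf P_\Lambda\delta=\Lambda b$ with $\sqrt T\,b\to0$. The term $b\,\mathbb I(t>t_0)$ can be absorbed in $f_t$ without violating (A3), and the results apply to $\delta-\mathsf P_\Lambda\delta$.

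### 2.1 The limit experiment

Let $\mathcal H$ be the space of symmetric kernels $A\in L^2([0,1]^2)$ with $\int_0^1A(s,t)\,dt=0$ for almost all $s$. Let $\mathsf H$ be the orthogonal projection onto it. In the limit experiment one observes
$$
X(A)=\langle\xi,A\rangle+\mathbb W(A),\qquad A\in\mathcal H,
$$
where $\xi\in\mathcal H$ is unknown and $\mathbb W$ is a centered Gaussian process with covariance $\langle A,A'\rangle$. Expectation is written $\mathrm E_\xi$.

A break is represented by $U_\vartheta=u_\vartheta\otimes u_\vartheta$, where $u_\vartheta(s)=\mathbb I(s\le\vartheta)-\vartheta$. Note that $\|U_\vartheta\|=m(\vartheta)$. Serial dependence is represented by the kernels $K_k(s,t)=k(|s-t|)$. Let $\mathcal B_\ell$ be the set of measurable $k$ with $|k(x)|\le\ell x^{-1-\beta}$ on $(0,1)$, and put
$$
\mathcal K_\ell=\text{closure in }\mathcal H\text{ of }\{\mathsf HK_k:\ k\in\mathcal B_\ell,\ k\text{ bounded}\}.
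$$
This set is convex and symmetric, $\mathcal K_0=\{0\}$, and $\mathcal K_\infty$ is a linear space. A test $\varphi(X)$ has *level $\alpha$* if $\mathrm E_K\varphi\le\alpha$ for all $K\in\mathcal K_\ell$. Its guaranteed power is
$$
\pi_\ell(\varphi;\rho,\vartheta)=\inf_{K\in\mathcal K_\ell}\mathrm E_{\rho U_\vartheta+K}\,\varphi .
$$

**Theorem 1.** *Under (A1)–(A3), the following hold for every $\ell\in[0,\infty]$ and $p\ge0$.*

*(i) For every valid sequence $\phi$ there is a level-$\alpha$ test $\varphi$ with $\pi(\phi;\rho,\vartheta)\le\pi_\ell(\varphi;\rho,\vartheta)$ for all $\rho$ and $\vartheta$.*

*(ii) For every level-$\alpha$ test $\varphi$, every $\eta>0$ and every $\bar\rho<\infty$, there is a valid sequence $\phi$ with $\pi(\phi;\rho,\vartheta)\ge\pi_\ell(\varphi;\rho,\vartheta)-\eta$ for all $\rho\le\bar\rho$ and all $\vartheta$.*

Both parts hold simultaneously in $\vartheta$, so they cover an unknown break date. The limit experiment involves neither $p$ nor the loadings.

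**Remark 2.** The tests constructed for (ii) use the data only through the sums $\sum_iY_{i,t}Y_{i,t'}$. Theorem 1 therefore remains true if the error vectors are multiplied by an unknown orthogonal $N\times N$ matrix. This admits weak cross-sectional dependence in addition to the factors.

### 2.2 The power envelope

Let $\mathcal M$ be the orthogonal complement of $\mathcal K_\infty$ in $\mathcal H$, with projection $\Pi$, and put
$$
c(s,t)=\langle\Pi U_s,\Pi U_t\rangle,\qquad \operatorname{eff}(\vartheta)=c(\vartheta,\vartheta)/m^2(\vartheta).
$$
Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 1.** *Under (A1)–(A3),*
$$
\sup_{\phi\ \mathrm{valid}}\pi(\phi;\rho,\vartheta)=\Phi(d_\ell-z_\alpha),\qquad d_\ell=\operatorname{dist}(\rho U_\vartheta,\mathcal K_{2\ell}).
$$
*Moreover:*

*(i) $d_0=\rho\,m(\vartheta)$. This also gives the envelope when the errors are known to be i.i.d. $\mathrm N(0,1)$ and there are no factors.*

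*(ii) $d_\ell<d_0$ for every $\ell>0$.*

*(iii) $d_\infty=\rho\,m(\vartheta)\sqrt{\operatorname{eff}(\vartheta)}$. If $\ell=\infty$, every valid sequence satisfies $\liminf\mathrm E\phi_T\le\Phi(d_\infty-z_\alpha)$ along some $(\rho,\vartheta)$-alternative with i.i.d. $\mathrm N(0,1)$ errors and no factors.*

For $L<\infty$, the white-noise envelope is thus retained exactly when $N=o(T^{2\beta})$. The familiar condition $N=o(T^2)$ is the true boundary for $\beta=1$, and is unnecessarily strong for $\beta>1$.

### 2.3 The efficiency factor

For a given mean squared change per panel, $\rho^2$ is proportional to $N$. Hence $\operatorname{eff}(\vartheta)$ is the fraction of panels effectively retained when $\ell=\infty$.

Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\nu_j=j(j+1)$ and $Q_j(s)=\int_0^s(s-x)P_j(x)\,dx$. Also put
$$
r_s(x)=(1-s)(s-x)_++s(1-s-x)_+-m(s)(1-x).
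$$

**Theorem 2.** *With $g(s,t)=(s\wedge t)(1-s\vee t)$,*
$$
c(s,t)=g^2(s,t)-2\int_0^1\frac{r_s(x)r_t(x)}{1-x}\,dx-32\sum_{j=2,4,\dots}\frac{Q_j(s)Q_j(t)}{\nu_j(\nu_j-2)} . \tag{3}
$$
*One has $0<\operatorname{eff}(\vartheta)<1$ for all $\vartheta\in(0,1)$, and*
$$
\operatorname{eff}(\tfrac12)=\frac{76}{27}-\frac{32}9\log2=0.3502\ldots
$$

Evaluating (3) also gives $\operatorname{eff}(0.25)\approx0.64$ and $\operatorname{eff}(0.1)\approx0.88$.

## 3 An optimal regression test

In this section there are no factors. Fit the regression
$$
\frac1N\sum_{i=1}^NY_{i,t}Y_{i,t'}=\gamma_{|t-t'|}+a_t+a_{t'}+\varepsilon_{t,t'},\qquad 1\le t,t'\le T, \tag{4}
$$
by ordinary least squares, with free parameters $\gamma_0,\dots,\gamma_{T-1}$ and $a_1,\dots,a_T$. Denote the residuals by $\hat\varepsilon_{t,t'}$. Let $S_{i,1},\dots,S_{i,4}$ be the sums of $Y_{i,t}$ over the first four consecutive blocks of length $\lfloor T/4\rfloor$. Define
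$$
\hat\kappa^2=\frac{\sum_i(S_{i,1}-S_{i,2})^2(S_{i,3}-S_{i,4})^2}{4N\lfloor T/4\rfloor^2},\qquad
\widetilde V_{N,T}(s)=\frac{\sqrt{N/2}}{\hat\kappa\,T}\sum_{t,t'\le Ts}\hat\varepsilon_{t,t'} .
$$
Up to scale, this is $V_{N,T}$ with its centering replaced by the CUSUM variance implied by the fitted $\gamma_h$. Under $H_0$ the residuals have mean exactly zero, whatever the stationary autocovariances are.

**Theorem 3.** *Suppose that $p=0$ and (A1) holds. Along every null array (with $\rho=0$) and every $(\rho,\vartheta)$-alternative,*
$$
\widetilde V_{N,T}\xrightarrow{\ \mathcal D[0,1]\ }\rho\,c(\cdot,\vartheta)+G,
$$
*where $G$ is a continuous centered Gaussian process with covariance $c$. If $\ell=\infty$, then in addition:*

*(i) The test that rejects when $\widetilde V_{N,T}(\vartheta)>z_\alpha\sqrt{c(\vartheta,\vartheta)}$ is valid and attains the envelope at date $\vartheta$ for every $\rho$.*

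*(ii) Let $w$ be a probability measure on $(0,\bar\rho]\times(0,1)$. Reject when*
$$
\int\exp\Big(\rho\widetilde V_{N,T}(s)-\tfrac12\rho^2c(s,s)\Big)\,w(d\rho,ds)
$$
*exceeds the $(1-\alpha)$-quantile of the same functional of $G$. This test is valid, and it maximizes the $w$-average of the guaranteed power among all valid sequences.*

If a competitor's guaranteed power is not measurable, its average is read as an upper integral.

## 4 Dependent panels

We now construct the statistics behind Theorem 1(ii). They recover the quadratic forms that would be observed without the factors.

For step functions $v$ and step kernels $A$ on the cells $((t-1)/T,t/T]$, put
$$
Y_i(v)=\frac1{\sqrt T}\sum_tv\big(\tfrac tT\big)Y_{i,t},\qquad
Y_i(A)=\frac1T\sum_{t,t'}A\big(\tfrac tT,\tfrac{t'}T\big)Y_{i,t}Y_{i,t'},\qquad
X_T(A)=\frac{\sum_iY_i(A)}{\sqrt{2N}\,\bar\kappa_N}.
$$
Define $e_i(v)$, $e_i(A)$ and $f(v)$ in the same way. A superscript $\circ$ means that $Y_{i,t}$ is replaced by $Y_{i,t}-\lambda_i^\top f_t$. Write $v\odot w=(v\otimes w+w\otimes v)/2$.

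Divide $(0,1]$ into $n$ equal cells $I_1,\dots,I_n$. Let $\mathcal H_n$ consist of the kernels in $\mathcal H$ that are constant on products of cells. With $\psi_j=\mathbb I_{I_{j+1}}-\mathbb I_{I_j}$, the kernels $\psi_j\odot\psi_{j'}$, $j\le j'<n$, form a basis of $\mathcal H_n$. Let $S$ be translation by one cell, and let $\mathcal M_n$ be the span of
$$
\psi_j\odot\psi_{j'}-S\psi_j\odot S\psi_{j'},\qquad j\le j'\le n-2 .
$$

Take $n\ge5$. If $\ell<\infty$, call $A\in\mathcal H_n$ *admissible* when it vanishes in a neighborhood of the diagonal, and set $[v,w]=v\odot w$. If $\ell=\infty$, call it admissible when $A\in\mathcal M_n$, and set $[v,w]=v\odot w-Sv\odot Sw$. In both cases an admissible kernel is a linear combination of kernels $[v_0,w_0]$ with $v_0,w_0\in\{\psi_j\}$.

For each such pair and an integer $q>4p$, proceed as follows.

1. Choose a cell. If $\ell<\infty$, take one outside the supports of $v_0$ and $w_0$. If $\ell=\infty$, take $I_1$.
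2. Split the second fifth of that cell into $q$ equal intervals, and let $v_1,\dots,v_q$ be their Haar functions, normalized in $L^2$. Define $w_1,\dots,w_q$ likewise from the fourth fifth.
3. Form $\mathbf D=(X_T([v_a,w_b]))_{a,b=0}^q$. Partition it into the corner $D_{00}$, the row $\mathbf D_{01}$, the column $\mathbf D_{10}$ and the $q\times q$ block $\mathbf D_{11}$.
4. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\mathbf D_{11}$, and let $\omega=\|[v_1,w_1]\|^2\in\{\frac12,1\}$. Compute
$$
\hat s^2=\frac1{\omega q^2}\sum_{j>2p}\varsigma_j^2,\qquad \tau=q^{2/3}\hat s,\qquad
\mathbf J=\mathbf D_{11}^\top(\mathbf D_{11}\mathbf D_{11}^\top+\tau^2\mathbf I)^{-1},\qquad
\hat D=D_{00}-\mathbf D_{01}\mathbf J\mathbf D_{10}.
$$

Let $\widehat X_{T,q}(A)$ be the corresponding linear combination of the values $\hat D$, divided by the value of $\hat s$ for the first pair. Set it to zero if some $\hat s$ vanishes. The unknown $\bar\kappa_N$ cancels, so this is a statistic.

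We take $T$ to be a multiple of $10nq$. This requires dropping a bounded number of final observations, which affects none of the assumptions.

**Theorem 4.** *Suppose that (A1)–(A3) hold and $A$ is admissible. For all $\eta>0$ and $\bar\rho<\infty$,*
$$
\lim_{q\to\infty}\ \sup\ \limsup_{T\to\infty}\ \mathrm P\Big(\big|\widehat X_{T,q}(A)-X_T^\circ(A)\big|>\eta\Big)=0,
$$
*where the supremum is over all null arrays and all $(\rho,\vartheta)$-alternatives with $\rho\le\bar\rho$.*

No eigenvalue gap is needed. The cases $\bar\lambda_N\to0$, $\bar\lambda_N\asymp1$ and $\bar\lambda_N\to\infty$, and mixtures of strengths, are handled by the same statistic.

## 5 Conclusion

Under (A1)–(A3), the two kinds of dependence affect local power very differently. Common factors can be removed at no first-order cost against the alternatives (2). Unknown serial dependence has an unavoidable cost once $N$ reaches the order $T^{2\beta}$. For independent panels with no known decay rate, the regression (4) attains the resulting bound.

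All results are asymptotic and concern a single interior break. The tests of Section 4 show that the envelope is sharp, but their constants $n$ and $q$ have not been tuned, and finite-sample performance is not studied here.

## Appendix

Throughout, $C$ denotes a finite constant, and $\rho=0$ for null arrays. For a symmetric kernel $A$, put $r_A(x)=\int_0^{1-x}A(s,s+x)\,ds$, so that $\langle K_k,A\rangle=2\int_0^1kr_A$. The mean of the error part of $X_T^\circ(A)$ is
$$
B_T(A)=\frac{\sqrt{N/2}}{\bar\kappa_NT}\sum_{t,t'}A\big(\tfrac tT,\tfrac{t'}T\big)\bar\gamma(t-t').
$$

**Lemma 1.** *Consider a null array or a $(\rho,\vartheta)$-alternative.*

*(a) For step functions and symmetric step kernels on the $T$ cells, $\mathrm E\,e_i(v)^8\le C\|v\|^8$ and $\mathrm E(e_i(A)-\mathrm Ee_i(A))^4\le C\|A\|^4$.*

*(b) If $A_T\in\mathcal H_T$ and $A_T\to A$ in $L^2$, then $X_T^\circ(A_T)-B_T(A_T)$ converges in law to $\rho\langle U_\vartheta,A\rangle+\mathbb W(A)$. The convergence is joint over finitely many such sequences.*

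*(c) Let $\ell<\infty$. Fix finitely many symmetric step kernels that vanish near the diagonal, on a grid whose number of cells divides $T$. Every subsequence has a further subsequence along which $B_T(A)\to\langle K_k,A\rangle$ for all these kernels and some $k\in\mathcal B_\ell$.*

*Proof.* (a) Write $e_i(A)=\sum_{t,t'}\mathbf A_{t,t'}e_{i,t}e_{i,t'}$, so that $\|\mathbf A\|_F=\|A\|$. Expand the centered fourth moment in cumulants. Only partitions of the eight indices with no singleton, and with no block equal to one of the four index pairs, contribute. Every block therefore meets at least two pairs.

Describe the times in each block by a base time and offsets, and fix the offsets. Each of the four entries of $\mathbf A$ is then a function of one or two base times, with $\ell^2$ norm at most $\|A\|$. Each base time occurs in at least two of these functions. Summing over one base time at a time and using the Cauchy–Schwarz inequality bounds the sum of absolute products by $\|A\|^4$. By (A1), the sum over offsets contributes a constant. The same argument applies to $e_i(v)$.

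(b) Put $u=u_{t_0/T}$ and $(A_Tu)(s)=\int A_T(s,t)u(t)\,dt$. Since $A_T$ has zero row integrals,
$$
Y_i^\circ(A_T)=e_i(A_T)-2\sqrt T\,\delta_i\,e_i(A_Tu)+T\delta_i^2\langle A_T,u\otimes u\rangle. \tag{5}
$$
After summation and normalization, the last term tends to $\rho\langle U_\vartheta,A\rangle$. The middle term is centered, with variance $O(T\|\delta\|^2/N)=o(1)$.

For the first term, we claim that $\operatorname{Var}e_i(A_T)-2\sigma_i^4\|A\|^2\to0$ uniformly in $i$. By (a) and approximation in $L^2$, it suffices to check this when $A_T$ is the discretization of an arbitrary continuous symmetric kernel $A$. The fourth cumulants then contribute $O(1/T)$, and the rest of the variance is
$$
2\sum_{h,h'}\gamma_i(h)\gamma_i(h')\,\frac1{T^2}\sum_{t,t'}A\big(\tfrac tT,\tfrac{t'}T\big)A\big(\tfrac{t+h}T,\tfrac{t'+h'}T\big),
$$
with all times restricted to $\{1,\dots,T\}$. The inner average is bounded and tends to $\|A\|^2$ for fixed $h,h'$. Uniform summability in (A1) proves the claim. Part (a) gives Lyapunov's condition, and linearity gives joint convergence.

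(c) Put $k_T(x)=\sqrt{N/2}\,T\bar\gamma(\lceil Tx\rceil)/\bar\kappa_N$. By (A2), $|k_T(x)|\le(\ell+o(1))x^{-1-\beta}$. Moreover,
$$
B_T(A)=\frac2T\sum_{h=1}^{T-1}k_T(h/T)\,r_A(h/T)=2\int_0^1k_Tr_A+o(1),
$$
because $r_A$ is Lipschitz and vanishes near zero. Take a subsequence along which $k_T$ converges weakly in $L^2[\epsilon,1]$, for small $\epsilon$, and extend the limit by zero. ∎

**Lemma 2.** *Viewed as a space of symmetric $n\times n$ matrices, $\mathcal M_n$ consists of those whose rows and diagonals all sum to zero. It is contained in $\mathcal M$, and its projection $\Pi_n$ satisfies $\Pi_nA\to\Pi A$ for every $A\in\mathcal H$.*

*Proof.* By translation invariance, the generators of $\mathcal M_n$ are orthogonal to every Toeplitz matrix and every $K_k$. The codimension of $\mathcal M_n$ in $\mathcal H_n$ is $n-1$, one for each value of $j'-j$. The symmetric Toeplitz matrices also impose $n-1$ independent constraints on $\mathcal H_n$, since a Toeplitz matrix of the form $(a_t+a_{t'})$ is constant. This proves the first two assertions.

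It remains to show that $\operatorname{dist}(A,\mathcal M_n)\to0$ for $A\in\mathcal M$. Extend $A$ by zero, write $S_xA(s,t)=A(s-x,t-x)$, and define $\Gamma=\int_0^\infty S_xA\,dx$ pointwise. Since $r_A=0$ almost everywhere, $\Gamma$ vanishes almost everywhere outside the unit square. It is square integrable and symmetric, with zero row integrals. As $\epsilon\to0$,
$$
\epsilon^{-1}(\Gamma-S_\epsilon\Gamma)=\epsilon^{-1}\int_0^\epsilon S_xA\,dx\to A\quad\text{in }L^2(\mathbb R^2).
$$
Shrink both axes by the factor $1+2\epsilon$. This approximates $A$ by kernels $\Gamma'-S_{\epsilon'}\Gamma'$, where $\epsilon'=\epsilon/(1+2\epsilon)$ and $\Gamma'\in\mathcal H$ is supported in $[0,1-2\epsilon']^2$. Now replace $\Gamma'$ by its cell averages and $\epsilon'$ by $\lfloor n\epsilon'\rfloor/n$. For large $n$ the result lies in $\mathcal M_n$, and it converges to $\Gamma'-S_{\epsilon'}\Gamma'$. ∎

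**Lemma 3.** *Let $\varphi$ have level $\alpha$, and let $\eta>0$ and $\bar\rho<\infty$. There are $n\ge5$, admissible $A_1,\dots,A_r\in\mathcal H_n$ and a Lipschitz function $\Psi:\mathbb R^r\to[0,1]$ such that*
$$
\mathrm E\,\Psi\Big(\big(\langle\rho U_\vartheta+K_k,A_j\rangle+\mathbb W(A_j)\big)_{j\le r}\Big)
$$
*is at most $\alpha+\eta$ for $\rho=0$, and at least $\pi_\ell(\varphi;\rho,\vartheta)-\eta$ for $0<\rho\le\bar\rho$ and all $\vartheta$. Here $k=0$ if $\ell=\infty$, and $k\in\mathcal B_\ell$ is arbitrary otherwise.*

*Proof.* The Gaussian total variation bound and the Cauchy–Schwarz inequality give
$$
|\mathrm E_\xi\varphi-\mathrm E_{\xi'}\varphi|\le\|\xi-\xi'\|,\qquad
|\mathrm E_\xi(\varphi-\varphi')|\le e^{\|\xi\|^2/2}\big(\mathrm E_0(\varphi-\varphi')^2\big)^{1/2}. \tag{6}
$$

*Case $\ell=\infty$.* Put $\varphi'=\mathrm E_0[\varphi\mid X(A),A\in\mathcal M]$. Then $\mathrm E_\xi\varphi'=\mathrm E_{\Pi\xi}\varphi$. Since $\rho\Pi U_\vartheta\in\rho U_\vartheta+\mathcal K_\infty$, the test $\varphi'$ satisfies the required bounds with $\eta=0$. By Lemma 2, it is an $L^2(\mathrm P_0)$ limit of Lipschitz tests based on finitely many admissible kernels. Apply (6).

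*Case $\ell<\infty$.* We first discard a strip around the diagonal. Let $\epsilon<1/8$, and let $\mathcal H^\epsilon$ consist of the kernels in $\mathcal H$ that vanish for $|s-t|\le\epsilon$. For $A\in\mathcal H$, put $b(s)=\int_{|t-s|\le\epsilon}A(s,t)\,dt$, so that $\|b\|\le\sqrt{2\epsilon}\,\|A\|$. Consider
$$
A'(s,t)=\big(x(s)+x(t)\big)\,\mathbb I\big(\tfrac18\le|s-t|\le\tfrac78\big).
$$
Its row integral is $\frac34x+\int x-x*\mathbb I_{[-1/8,1/8]}$, with convolution on the circle. As an operator on $x\in L^2$, this is self-adjoint and bounded below by $\frac12$. We can thus choose $x$, linearly in $A$, so that the row integral equals $b$. Then $\|A'\|\le4\|b\|\le6\sqrt\epsilon\,\|A\|$. Hence
$$
\mathsf RA=\frac{A\,\mathbb I(|s-t|>\epsilon)+A'}{1+6\sqrt\epsilon}
$$
defines a contraction of $\mathcal H$ with range in $\mathcal H^\epsilon$.

Let $\mathbb W'$ be an independent copy of $\mathbb W$, and set
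$$
X'(A)=X(\mathsf RA)+\mathbb W'\big((\mathsf I-\mathsf R^*\mathsf R)^{1/2}A\big),\qquad \varphi'=\mathrm E[\varphi(X')\mid X].
$$
Then $\varphi'$ depends only on the restriction of $X$ to $\mathcal H^\epsilon$, and $\mathrm E_\xi\varphi'=\mathrm E_{\mathsf R^*\xi}\varphi$.

Let $\xi\in\mathcal H^{\epsilon/2}$ represent the functional $\langle\rho U_\vartheta+K_k,\cdot\rangle$ on that space. We have $|U_\vartheta|\le1$, and $|K_k|\le8^{1+\beta}\ell$ on the support of $A'$. Therefore
$$
\|\mathsf R^*\xi-\rho U_\vartheta-\mathsf HK_{k'}\|\le C\sqrt\epsilon,\qquad k'(x)=\frac{k(x)\,\mathbb I(x>\epsilon)}{1+6\sqrt\epsilon},
$$
uniformly in $k$, $\vartheta$ and $\rho\le\bar\rho$. As $\mathsf HK_{k'}\in\mathcal K_\ell$, (6) shows that $\varphi'$ satisfies the required bounds with $\eta/2$ when $\epsilon$ is small.

Fix this $\epsilon$. The shifts $\xi$ now have uniformly bounded norm. The cell averages of any kernel in $\mathcal H^\epsilon$ converge to it and eventually lie in $\mathcal H^{\epsilon/2}\cap\mathcal H_n$. So $\varphi'$ is an $L^2(\mathrm P_0)$ limit of Lipschitz tests based on finitely many such kernels, and (6) finishes the proof. ∎

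**Proof of Theorem 4.** Fix a pair $(v_0,w_0)$, an integer $q$ and an array. Starting from any subsequence, we pass freely to further subsequences. We first let $T\to\infty$. We then show that the limits in law of $\hat D-X_T^\circ([v_0,w_0])$ and $\hat s-1$ tend to zero in probability as $q\to\infty$, with bounds depending only on $n,p,\ell,\beta,\bar\rho$.

*Step 1: the low-rank part.* Write the singular value decomposition as $\Lambda=\sum_jl_jx_jy_j^\top$ with $l_j>0$. We may assume that the rank is constant, that $\bar\kappa_N$ and the $y_j$ converge, and that each $l_jN^{-1/4}$ converges in $[0,\infty]$.

For a fixed step function $v$ with integral zero, put $\zeta_j(v)=\sum_ix_{j,i}Y_i^\circ(v)$. Lemma 1(a) and (2) give $\zeta_j(v)=o_{\mathrm P}(N^{1/4})$. With $F_j(v)=y_j^\top f(v)+\zeta_j(v)/l_j$, we have the identity
$$
\sum_iY_i(v)Y_i(w)=\sum_iY_i^\circ(v)Y_i^\circ(w)+\sum_j\big(l_j^2F_j(v)F_j(w)-\zeta_j(v)\zeta_j(w)\big).
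$$
The products $\zeta_j\zeta_j$, and all terms with $l_j=o(N^{1/4})$, are $o_{\mathrm P}(\sqrt N)$. For the remaining indices, $F_j(v)=y_j^\top f(v)+o_{\mathrm P}(1)$. Collect these $F_j(v)$ in a row vector $F(v)$. Then
$$
\mathbf D=\mathbf L+\mathbf R,\qquad \mathbf L=\mathbf F\,\Omega\,\mathbf G^\top,\qquad \mathbf R=\mathbf D^\circ+o_{\mathrm P}(1).
$$
Row $a$ of $\mathbf F$ is $F(v_a)$ if $\ell<\infty$, and $(F(v_a),F(Sv_a))$ if $\ell=\infty$. The matrix $\mathbf G$ is built in the same way from the $w_b$. The matrix $\Omega$ is deterministic and diagonal, of order at most $2p$. It may diverge, but $\Omega^{-1}$ converges.

Let $\mathbf F_0$ be row zero of $\mathbf F$ and $\mathbf F_1$ the remaining rows, and split $\mathbf G$ likewise. By (A3), $(\mathbf F,\mathbf G)$ has a Gaussian limit. After right multiplication by a fixed invertible matrix, the limit of $\mathbf F_1$ has i.i.d. $\mathrm N(0,1)$ entries, and the limit of $\mathbf F_0$ has entries of variance at most one. The vectors
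$$
\mathbf a=\mathbf F_1(\mathbf F_1^\top\mathbf F_1)^{-1}\mathbf F_0^\top,\qquad
\mathbf b=\mathbf G_1(\mathbf G_1^\top\mathbf G_1)^{-1}\mathbf G_0^\top
$$
are unaffected by such a multiplication. Their limits therefore have norm $O_{\mathrm P}(q^{-1/2})$, uniformly over arrays. If no index remains, take $\mathbf L$, $\mathbf a$ and $\mathbf b$ to be zero.

With probability tending to one, $\mathbf L_{01}=\mathbf a^\top\mathbf L_{11}$, $\mathbf L_{10}=\mathbf L_{11}\mathbf b$ and $L_{00}=\mathbf a^\top\mathbf L_{11}\mathbf b$. Put
$$
\mathbf x^\top=\mathbf R_{01}-\mathbf a^\top\mathbf R_{11},\qquad \mathbf y=\mathbf R_{10}-\mathbf R_{11}\mathbf b .
$$
Using $\mathbf D_{11}-\mathbf D_{11}\mathbf J\mathbf D_{11}=\tau^2\mathbf J^\top$, we obtain
$$
\hat D-R_{00}=-\mathbf a^\top\mathbf R_{11}\mathbf b+\tau^2\mathbf a^\top\mathbf J^\top\mathbf b-\mathbf a^\top\mathbf D_{11}\mathbf J\mathbf y-\mathbf x^\top\mathbf J\mathbf D_{11}\mathbf b-\mathbf x^\top\mathbf J\mathbf y. \tag{7}
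$$

*Step 2: the remainder.* The Haar functions in the construction, together with their shifts when $\ell=\infty$, are orthonormal and orthogonal to all functions constant on cells. The kernels $[v_a,w_b]$ with $(a,b)\ne(0,0)$ are therefore orthogonal, and their norms are at most one. If $\ell=\infty$, $B_T$ vanishes on them by stationarity. If $\ell<\infty$, they are supported in $|s-t|\ge1/(5n)$, and Lemma 1(c) applies.

By Lemma 1(b), the entries of $\mathbf R$ other than $R_{00}$ thus converge to independent normal variables. Their variances are at most one, and equal $\omega$ in $\mathbf R_{11}$. By Bessel's inequality, the sum of their squared means is bounded in terms of $n,\ell,\beta,\bar\rho$. By (A3), they are independent of the limit of $(\mathbf F,\mathbf G)$.

*Step 3: passage to the limit.* We show that $\hat s$, $\mathbf J$, $\mathbf D_{11}\mathbf J$ and $\mathbf J\mathbf D_{11}$ converge jointly with the variables above, to functions of the limits of $\mathbf R_{11},\mathbf F_1,\mathbf G_1$ alone.

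For a square matrix $\mathbf M$, write $\mathbf M^\sharp=\left(\begin{smallmatrix}0&\mathbf M\\ \mathbf M^\top&0\end{smallmatrix}\right)$. For $z>0$, put $\mathbf Q=(\mathbf R_{11}^\sharp-\mathrm iz\mathbf I)^{-1}$ and $\mathbf V=\operatorname{diag}(\mathbf F_1,\mathbf G_1)$. Woodbury's identity gives
$$
(\mathbf D_{11}^\sharp-\mathrm iz\mathbf I)^{-1}=\mathbf Q-\mathbf Q\mathbf V\big((\Omega^{-1})^\sharp+\mathbf V^\top\mathbf Q\mathbf V\big)^{-1}\mathbf V^\top\mathbf Q .
$$
When $\mathbf V$ has full column rank, the matrix inverted on the right has positive definite imaginary part. The right side is hence continuous in $(z,\mathbf R_{11},\mathbf V,\Omega^{-1})$, also at singular limits of $\Omega^{-1}$.

Taking $z=1$ gives convergence of $(\mathbf D_{11}\mathbf D_{11}^\top+\mathbf I)^{-1}$. Since $\varsigma_j\le\|\mathbf R_{11}\|_{\rm op}$ for $j>2p$, it follows that $\hat s$ converges. Its limit is almost surely positive, because $q>4p$ and the limit of $\mathbf R_{11}$ is nonsingular. At $z=\tau$, the blocks of the resolvent are $\mathbf J$, $\mathbf J^\top$, $\mathrm i\tau^{-1}(\mathbf I-\mathbf D_{11}\mathbf J)$ and $\mathrm i\tau^{-1}(\mathbf I-\mathbf J\mathbf D_{11})$. This proves the claim.

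*Step 4: bounds as $q\to\infty$.* We use the same symbols for the limits. The standard norm bound for Gaussian matrices (Vershynin, 2018, Theorem 4.4.5) gives $\|\mathbf R_{11}\|_{\rm op}=O_{\mathrm P}(\sqrt q)$. Also $\|\mathbf R_{11}\|_F^2/(\omega q^2)\to1$ in probability. Since $\mathbf L_{11}$ has rank at most $2p$, Weyl's inequalities give
$$
\|\mathbf R_{11}\|_F^2-4p\|\mathbf R_{11}\|_{\rm op}^2\le\omega q^2\hat s^2\le\|\mathbf R_{11}\|_F^2 .
$$
Hence $\hat s\to1$ in probability. The singular values of $\mathbf J$ are $\varsigma_j/(\varsigma_j^2+\tau^2)$. Consequently $\mathbf D_{11}\mathbf J$ and $\mathbf J\mathbf D_{11}$ are contractions, $\|\mathbf J\|_{\rm op}\le1/\tau$, and
$$
\|\mathbf J\|_F^2\le\frac{2p}{\tau^2}+\frac{q\|\mathbf R_{11}\|_{\rm op}^2}{\tau^4}=O_{\mathrm P}(q^{-2/3}).
$$
All these inequalities hold for finite $T$ and pass to the limit.

The first two terms in (7) are $O_{\mathrm P}(q^{-1/2})$ and $O_{\mathrm P}(q^{-1/3})$. For the others, condition on $(\mathbf R_{11},\mathbf F,\mathbf G)$. By Step 3 this fixes everything except $\mathbf x$ and $\mathbf y$. By Step 2 these are independent Gaussian vectors, with covariance at most $\mathbf I$ and means of norm $O_{\mathrm P}(1)$. The last three terms are therefore $O_{\mathrm P}(\|\mathbf a\|+\|\mathbf b\|+\|\mathbf J\|_F)=O_{\mathrm P}(q^{-1/3})$.

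Finally, $R_{00}=X_T^\circ([v_0,w_0])+o_{\mathrm P}(1)$ as $T\to\infty$, and $A$ involves finitely many pairs. By Lemma 1, the subsequential limits of $X_T^\circ(A)$ are normal with uniformly bounded means and variances. Division by $\hat s$ is thus harmless. ∎

**Proof of Theorem 1.** (i) Fix $\rho\ge0$ and $\vartheta$. Let $k$ be continuous with compact support in $(0,1)$, and either zero or in $\mathcal B_{\ell'}$ for some $\ell'<\ell$. The resulting kernels $\mathsf HK_k$ are dense in $\mathcal K_\ell$.

Put $\epsilon=\sqrt{2/N}$. Take zero loadings, $t_0=\lfloor\vartheta T\rfloor$, and Gaussian errors with
$$
\gamma_i(0)=1,\qquad \gamma_i(h)=\epsilon T^{-1}k(|h|/T),\quad h\ne0 .
$$
Since $\sum_{h\ne0}|\gamma_i(h)|=O(\epsilon)$, this is an autocovariance function for large $T$, (A1) holds, and $\bar\kappa_N\to1$. The choice of $k$ gives (A2).

Draw independently $\delta_i\sim\mathrm N(0,\epsilon\rho/T)$ and $\mu_i\sim\mathrm N(0,N^2)$. Let $a_T$ be the resulting average rejection probability of $\phi_T$. If $\rho=0$, some fixed $\mu$ gives a rejection probability of at least $a_T$, so validity implies $\limsup a_T\le\alpha$. If $\rho>0$, then $T\|\delta\|^2/\sqrt{2N}\to\rho$ in probability. We can therefore select fixed $(\mu,\delta)$ that satisfy (2) and give a rejection probability of at most $a_T+o(1)$. Thus $\pi(\phi;\rho,\vartheta)\le\liminf a_T$.

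Let $Y^c$ be the data matrix with its row means removed, and put
$$
\tilde\phi_T(Y^c)=\int\phi_T(Y^c+\mu\mathbf 1^\top)\,\mathrm N(0,N^2\mathbf I)(d\mu).
$$
Given the errors and $\delta$, the vector of row means is $\mathrm N(\mathbf m,N^2\mathbf I)$, where $\mathrm E\|\mathbf m\|=O(\sqrt N)$. The total variation bound gives $a_T=\mathrm E\tilde\phi_T+O(N^{-1/2})$.

On the space $\mathbf 1^\perp$, the rows of $Y^c$ are i.i.d. $\mathrm N(0,\mathbf I+\epsilon\mathbf M)$. Here $\mathbf M$ has entries $T^{-1}\xi_T(t/T,t'/T)$, with $\xi_T\in\mathcal H_T$ and $\xi_T\to\xi:=\rho U_\vartheta+\mathsf HK_k$. Put $\mathbf B=\mathbf I-(\mathbf I+\epsilon\mathbf M)^{-1}$. The log-likelihood ratio against white noise is
$$
\frac12\sum_i\big(Y_i^{c\top}\mathbf BY_i^c-\operatorname{tr}\mathbf B\big)+\frac N2\big(\operatorname{tr}\mathbf B-\log\det(\mathbf I+\epsilon\mathbf M)\big).
$$
We have $\|\mathbf M\|_F=O(1)$, $\|\mathbf B-\epsilon\mathbf M\|_F=O(\epsilon^2)$, and $x/(1+x)-\log(1+x)=-x^2/2+O(x^3)$. Under white noise, the expression therefore equals
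$$
\Delta_T(\xi)-\tfrac12\|\xi\|^2+o_{\mathrm P}(1),
$$
where $\Delta_T(A)$ denotes $X_T-B_T$ evaluated at the cell averages of $A$.

Let $(A_j)$ be an orthonormal basis of $\mathcal H$. By Lemma 1 and tightness, there is a subsequence along which $(\tilde\phi_T,(\Delta_T(A_j))_j)$ converges in law under white noise, say to $(\phi_\infty,(\mathbb W(A_j))_j)$. The map $\Delta_T$ is linear and $\operatorname{Var}\Delta_T(A)\le\|A\|^2$. Hence $(\tilde\phi_T,\Delta_T(\xi))$ converges to $(\phi_\infty,\mathbb W(\xi))$ for every $\xi$, along this one subsequence.

The likelihood ratios and their limit have mean one, so they are uniformly integrable. With $\varphi=\mathrm E[\phi_\infty\mid\mathbb W]$, it follows that
$$
a_T\to\mathrm E\big[\phi_\infty\,e^{\mathbb W(\xi)-\|\xi\|^2/2}\big]=\mathrm E_\xi\varphi
$$
along the subsequence. So $\mathrm E_K\varphi\le\alpha$ and $\pi(\phi;\rho,\vartheta)\le\mathrm E_{\rho U_\vartheta+K}\varphi$ for a dense set of $K\in\mathcal K_\ell$. By (6), both inequalities extend to all of $\mathcal K_\ell$.

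(ii) Take $\Psi$ and $A_1,\dots,A_r$ from Lemma 3. By Lemma 1, every subsequential limit of $(X_T^\circ(A_j))_{j\le r}$ has the form considered in Lemma 3. When $\ell=\infty$, this uses $B_T(A_j)=0$. By Theorem 4, we can fix $q$ so that replacing $X_T^\circ$ by $\widehat X_{T,q}$ changes the expectation of $\Psi$ by at most $\eta+o(1)$, for every array with $\rho\le\bar\rho$. The test
$$
\phi_T=\frac\alpha{\alpha+2\eta}\,\Psi\big(\widehat X_{T,q}(A_1),\dots,\widehat X_{T,q}(A_r)\big)
$$
is then valid, and its guaranteed power is at least $\pi_\ell(\varphi;\rho,\vartheta)-2\eta-2\eta/\alpha$. As $\eta$ is arbitrary, (ii) follows. ∎

**Proof of Theorem 2.** Among symmetric kernels, $\mathcal M$ is the orthogonal complement of the Toeplitz kernels $K_k$ and the additive kernels $a(s)+a(t)$. The projection $\mathsf T$ onto the Toeplitz kernels maps $A$ to the kernel with $k(x)=r_A(x)/(1-x)$. Direct integration gives $r_{U_s}=r_s$, so
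$$
\langle U_s,U_t\rangle=g^2(s,t),\qquad \langle\mathsf TU_s,\mathsf TU_t\rangle=2\int_0^1\frac{r_s(x)r_t(x)}{1-x}\,dx .
$$

The additive kernels have an orthonormal basis consisting of the constant, which is Toeplitz, and $\chi_j=(P_j(s)+P_j(t))/\sqrt2$ for $j\ge1$. For odd $j$, symmetry gives $\mathsf T\chi_j=0$. For even $j$, Legendre's equation $(mP_j')'=-\nu_jP_j$ shows that $\mathsf T\chi_j$ has $k(x)=\sqrt2\,xP_j'(x)/\nu_j$. For even $j$ and $j'$, symmetrizing about $\frac12$ yields
$$
\langle\mathsf T\chi_j,\mathsf T\chi_{j'}\rangle=\frac2{\nu_j\nu_{j'}}\int_0^1mP_j'P_{j'}'=\frac2{\nu_j}\,\mathbb I(j=j').
$$
The kernels $\chi_j-\mathsf T\chi_j$ are therefore orthogonal, with squared norm $1-2/\nu_j$ for even $j$. Those with odd $j$ are orthogonal to $U_s$.

For even $j\ge2$, we have $\int_0^y(y-x)xP_j'(x)\,dx=yQ_j'(y)-2Q_j(y)$ and $Q_j(1-y)=Q_j(y)$. Hence $\int_0^1xP_j'(x)r_s(x)\,dx=-2Q_j(s)$, and
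$$
\langle U_s,\chi_j-\mathsf T\chi_j\rangle=4\sqrt2\,Q_j(s)/\nu_j .
$$
Subtracting all these orthogonal projections gives (3).

Since $r_\vartheta\ne0$, we have $\operatorname{eff}(\vartheta)<1$. Next, let $v$ be a Haar function on a short interval centered at $\vartheta$, and let $v'$ be a translate within $(0,1)$ whose support avoids $\vartheta$. Then $v\otimes v-v'\otimes v'$ lies in $\mathcal M$ and has positive inner product with $U_\vartheta$. So $\operatorname{eff}(\vartheta)>0$.

For the midpoint, put $r=4r_{1/2}$. This equals $1-3x$ on $[0,\frac12]$ and $x-1$ on $[\frac12,1]$, so $2\int_0^1r^2(x)/(1-x)\,dx=8\log2-5$. The function $R(x)=xr(x)-(1-x)r(1-x)$ is odd about $\frac12$ and equals $2x-4x^2$ on $[0,\frac12]$. By the calculations above,
$$
\operatorname{eff}(\tfrac12)=6-8\log2-\Sigma,\qquad \Sigma=2\sum_{j=2,4,\dots}\frac{\big(\int_0^1RP_j'\big)^2}{\nu_j(\nu_j-2)} .
$$
On $[0,\frac12]$ define
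$$
y(x)=-\tfrac43m(x)\log(2-2x)+\tfrac23m(x)-\tfrac13x,
$$
and extend it to be odd about $\frac12$. Then $y$ is continuously differentiable, vanishes at $0$ and $1$, and solves $my''+2y=R$. Integration by parts gives $\int RP_j'=(2-\nu_j)\int yP_j'$. Apply Parseval's identity to $y/m$ and $R/m$, using the orthonormal basis $P_j'/\sqrt{\nu_j}$ of $L^2(m\,dx)$. It gives
$$
\Sigma=-2\int_0^1\frac{yR}m=-4\int_0^{1/2}y(x)\,\frac{2-4x}{1-x}\,dx=\frac{86}{27}-\frac{40}9\log2 .
$$
The stated value follows. ∎

**Proof of Corollary 1.** By Theorem 1 it suffices to work in the limit experiment, where the usual separation argument for convex hypotheses applies. Let $2K^*$ be the point of $\mathcal K_{2\ell}=2\mathcal K_\ell$ nearest to $\rho U_\vartheta$. By Theorem 2, $d_\ell\ge d_\infty>0$. The Neyman–Pearson lemma for $K^*$ against $\rho U_\vartheta-K^*$ gives the upper bound.

Put $A=(\rho U_\vartheta-2K^*)/d_\ell$. Convexity and symmetry give $|\langle A,K\rangle|\le\langle A,K^*\rangle$ for all $K\in\mathcal K_\ell$. The test that rejects when $X(A)>\langle A,K^*\rangle+z_\alpha$ therefore has level $\alpha$ and attains the bound.

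The values of $d_0$ and $d_\infty$ follow from the definitions. For $\ell=0$, the proof of Theorem 1(i) uses only factor-free standard Gaussian white noise, which gives (i). For $\ell>0$, some $K\in\mathcal K_\ell$ has $\langle K,U_\vartheta\rangle>0$, because $r_\vartheta\ne0$. A small multiple of $K$ is closer to $\rho U_\vartheta$ than zero is, which gives (ii).

For (iii), the proof of Theorem 1(i) with $k=0$ provides a white-noise alternative along which $\liminf\mathrm E\phi_T\le\mathrm E_{\rho U_\vartheta}\varphi$. Apply the Neyman–Pearson lemma with the null point $\rho(U_\vartheta-\Pi U_\vartheta)\in\mathcal K_\infty$. ∎

**Proof of Theorem 3.** By Lemma 2, the residual matrix in (4) is the projection of the cross-product matrix onto $\mathcal M_T$. Its rows sum to zero, so
$$
\widetilde V_{N,T}(s)=\frac{\bar\kappa_N}{\hat\kappa}\,X_T\big(\Pi_TU_{\lfloor Ts\rfloor/T}\big).
$$
The functional $B_T$ vanishes on $\mathcal M_T$. Since $\|U_s-U_t\|^2\le|s-t|$, Lemma 2 gives $\Pi_TU_{\lfloor Ts\rfloor/T}\to\Pi U_s$ uniformly in $s$. Lemma 1(b) now yields the finite-dimensional limits, and the deterministic term from (5) converges uniformly.

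By Lemma 1(a) and independence of the panels, the increment of the random part between grid points $s$ and $t$ has fourth moment at most $C|s-t|^2$. This implies tightness with a continuous limit (Billingsley, 1968, Theorems 12.2 and 15.5).

Next, $\hat\kappa^2=N^{-1}\sum_iY_i(v)^2Y_i(w)^2$ for two normalized Haar functions with disjoint supports. By (A1), $\mathrm E[e_i(v)^2e_i(w)^2]=\sigma_i^4+o(1)$ uniformly in $i$. By Lemma 1(a), these products have bounded variances. So $\hat\kappa/\bar\kappa_N\to1$ in probability under $H_0$. A break shifts at most one of $Y_i(v)$ and $Y_i(w)$, by $O(\sqrt T|\delta_i|)$. By Minkowski's inequality, it changes $\hat\kappa$ by $O_{\mathrm P}((T\|\delta\|^2/N)^{1/2})=o_{\mathrm P}(1)$. This proves the weak convergence, and (i) follows from Corollary 1.

For (ii), Theorem 1(i) bounds the guaranteed power of any valid sequence by $\mathrm E_{\rho\Pi U_\vartheta}\varphi$, for a single $\varphi$ with $\mathrm E_0\varphi\le\alpha$. The likelihood ratio of $\rho\Pi U_s$ against zero is $\exp(\rho X(\Pi U_s)-\rho^2c(s,s)/2)$. By the Neyman–Pearson lemma, the $w$-average of the bound is maximized by rejecting for large values of the $w$-average of this ratio.

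The law of that average has no atoms. To see this, take $s_0$ in the support of the date marginal of $w$. The average is strictly convex along the direction $\Pi U_{s_0}$, so it takes each value at most twice on every line in that direction. The continuous mapping theorem now shows that the test in (ii) has limiting size $\alpha$ and the power of this optimal test. ∎
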